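# Multi-dueling Bandits: A Short Proof of the MultiRUCB Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the finite-time regret bound of Du, Wang and Huang for MultiRUCB, an algorithm that compares up to $m$ arms at a time. The existing proof establishes a high-probability bound, using a time-uniform confidence lemma and a tail bound for sums of geometric variables, and then integrates over the confidence level. We give a short proof that works directly with expectations. Its only concentration tool is Hoeffding's inequality for a fixed sample size. The proof recovers the whole theorem with its explicit constants, and it reduces both coefficients of $\ln T$ by at least a half.

## 1 Introduction

In the stochastic multi-armed bandit problem [2], an agent learns from numerical rewards. Dueling bandits [12] replace these rewards by noisy comparisons of two arms, and multi-dueling bandits [3, 10] allow several arms to be compared at once. For the last setting, Du, Wang and Huang [4] proposed MultiRUCB and proved an $O(\ln T)$ regret bound that improves with the size of the comparison set. This bound, Theorem 3 of [4], is their main result and the subject of this paper. We do not treat their separate results on two-dueling algorithms.

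Their proof adapts the analysis of RUCB by Zoghi et al. [13]. It quotes a lemma stating that, with probability $1-\delta$, all confidence intervals are valid at all times after some $C(\delta)$. Five further lemmas then count the different kinds of time-steps, the last by means of a tail bound for geometric waiting times. Finally, the result is integrated over $\delta$. Related algorithms have been analyzed along similar high-probability lines [7, 9, 11], and we know of no other proof for MultiRUCB. Reductions to other bandit problems give a better dependence on the gaps [1, 8], but for different algorithms.

The difficulty behind this approach is that MultiRUCB has memory. It stores a hypothesized optimal arm, and a single failed confidence bound can erase that hypothesis. One therefore wants to control the *last* failure, whereas a first-moment argument controls only the *number* of failures.

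We define failure so that these two quantities are equal. All dueling outcomes are drawn in advance, and a time-step is called bad if *some* sample size, reached or not, would exclude the optimal arm at that step. Confidence radii grow with time, so the bad steps form an initial segment, whose expected length is a sum of Hoeffding bounds. This removes the time-uniform lemma and the parameter $\delta$. The segment also does not depend on the algorithm's coin tosses. The coins thus remain fair after it ends, and one conditional expectation replaces the geometric waiting times.

Several ingredients are borrowed. Drawing outcomes in advance and summing Hoeffding bounds over sample sizes are standard in the analysis of UCB; see Lattimore and Szepesvári [6, Section 4.6 and Chapter 8]. Charging time-steps to duels, and splitting the run when the optimal arm becomes the hypothesis, come from [4, 13]. No lemma of these works is assumed.

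## 2 Problem Setting

There are $K$ arms $\mathcal X=\{x_1,\dots,x_K\}$ and a capacity $m$ with $2\le m\le K$. At time-step $t$ the agent plays a nonempty set $\mathcal A_t$ of at most $m$ arms, and every pair in $\mathcal A_t$ duels once. Arm $x_i$ beats $x_j$ with probability $p_{ij}$, independently across duels. As in [4], $p_{ij}=(1+\mu(x_i)-\mu(x_j))/2$ for utilities $\mu(x_1)>\mu(x_2)\ge\dots\ge\mu(x_K)$ in $[0,1]$.

Write $\Delta_{ij}:=p_{ij}-\frac12$, $\Delta_j:=\Delta_{1j}$ and $\Delta_{\max}:=\max_j\Delta_j\le\frac12$. The regret is
$$
R_T:=\sum_{t=1}^T\frac1{|\mathcal A_t|}\sum_{x_j\in\mathcal A_t}\Delta_j .
$$
Each step costs at most $\Delta_{\max}$, and a step with $\mathcal A_t=\{x_1\}$ costs nothing.

Given the algorithm's parameter $\alpha$, define
$$
D_1:=\sum_{j>1}\frac{4\alpha}{\Delta_j^2},\qquad
D:=D_1+\sum_{1<i<j}\frac{4\alpha}{\binom m2\Delta_{ij}^2}.
$$
If two suboptimal arms are tied, then $D=\infty$ and the bound of [4] is vacuous. We may therefore assume $\Delta_{ij}>0$ for all $i<j$.

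## 3 Regret of MultiRUCB for Multi-Dueling Bandits

We first recall the algorithm. It maintains a candidate set $\mathcal C_t$ and a set $\mathcal B$ that holds at most one hypothesized optimal arm.

**Algorithm 1 (MultiRUCB [4]).** Start with $\mathcal B=\varnothing$. At each step $t=1,2,\dots$:

1. Let $n_{ij}$ be the number of earlier duels between $x_i$ and $x_j$, and let $w_{ij}$ be the number of them won by $x_i$. Set $u_{ii}=\frac12$ and, for $i\ne j$,
$$u_{ij}=\frac{w_{ij}}{n_{ij}}+\sqrt{\frac{\alpha\ln t}{n_{ij}}},\qquad\text{where } \tfrac x0:=1 .$$
2. Set $\mathcal C_t=\{x_i: u_{ij}\ge\frac12\text{ for all }j\}$ and $\mathcal B\leftarrow\mathcal B\cap\mathcal C_t$.
3. If $\mathcal C_t=\varnothing$, play $m$ random arms. Otherwise there are three cases.
   - **(a)** If $|\mathcal C_t|=1$, set $\mathcal B\leftarrow\mathcal C_t$ and play $\mathcal C_t$.
   - **(b)** If $1<|\mathcal C_t|\le m$, play $\mathcal C_t$.
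   - **(c)** If $|\mathcal C_t|>m$, play $m$ arms of $\mathcal C_t$. When $\mathcal B=\varnothing$, choose them uniformly. Otherwise toss a fair coin. On heads, play $\mathcal B$ together with a uniform $(m-1)$-subset of $\mathcal C_t\setminus\mathcal B$. On tails, play a uniform $m$-subset of $\mathcal C_t\setminus\mathcal B$.

In the next theorem, (1) is Theorem 3 of [4], and (2) is the estimate that our argument produces.

**Theorem 1.** *For every $\alpha>1$ and $T\ge1$, MultiRUCB satisfies*
$$
\begin{aligned}
\frac{\mathbb E[R_T]}{\Delta_{\max}}\le{}&\left(\frac{2(4\alpha-1)K^2}{2\alpha-1}\right)^{\frac1{2\alpha-1}}\frac{2\alpha-1}{\alpha-1}\\
&+\min\left\{D\ln T,\;\;8+2D\ln 2D+\frac{m+1}{m-1}D_1\ln T\right\}.
\end{aligned}\tag{1}
$$
*Moreover, with $\kappa:=\max\{1,\frac2{m-1}\}$,*
$$
\frac{\mathbb E[R_T]}{\Delta_{\max}}\le\min\Big\{D\big(2+\tfrac12\ln T\big),\;\;D(3+\ln D)+\kappa D_1\big(2+\tfrac12\ln T\big)\Big\}.\tag{2}
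$$

*Proof sketch.* (The complete proof is in Appendix A.) After the bad steps, $x_1$ is always a candidate. From then until time $t$, a pair with gap $\Delta$ duels at most $2\alpha\Delta^{-2}\ln t$ times, plus a random excess that does not depend on $t$. Charging steps to duels shows that at most $Z+\frac D2\ln t$ of the first $t$ steps are bad or have a candidate set other than $\{x_1\}$, where $\mathbb E[Z]\le2D$.

At $t=T$, this inequality gives the first bound in (2). The same inequality shows that $\mathcal B$ settles on $x_1$ after at most $D(3+\ln D)$ steps in expectation. Each later step with regret yields at least $1/\kappa$ duels of $x_1$ on average, which gives the second bound. For $\ln T\ge4$, (2) implies (1) term by term. For smaller $T$, the trivial bound $R_T\le T\Delta_{\max}$ suffices. $\square$

**Remark 1.** The coefficients of $\ln T$ in (2) are at most half of those in (1). The proof also shows that the first summand of (1), which diverges as $\alpha\downarrow1$, can be replaced by $1$.

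## 4 Extension of the Preference Model and the Parameter Range

The argument needs neither the linear link function nor a total order on the arms. It also covers the whole range $\alpha>\frac12$ for which [4] defines the algorithm.

**Corollary 1.** *Let $[p_{ij}]$ be any preference matrix with $p_{1j}>\frac12$ for all $j>1$ and $D<\infty$. Let $\alpha>\frac12$ and $\beta:=\big(14+\sum_{t\ge1}t^{-2\alpha}\big)/(8\alpha)$. Then*
$$
\frac{\mathbb E[R_T]}{\Delta_{\max}}\le\min\Big\{D\big(\beta+\tfrac12\ln T\big),\;\;D(2\beta-1+\ln D)+\kappa D_1\big(\beta+\tfrac12\ln T\big)\Big\}.
$$

To see this, read "$i<j$" in Appendix A as "$p_{ij}>\frac12$", and keep the sum $\sum_t t^{-2\alpha}$ in Lemma 1 instead of bounding it by $2$. Then $\mathbb E[Z]\le\beta D$ and $\sum_{j>1}\mathbb E[G_{1j}]\le\beta D_1$, and Steps 1–3 are otherwise unchanged.

## 5 Conclusion

We proved the MultiRUCB regret bound from one first-moment lemma and one counting inequality. The simplification comes from defining bad time-steps through the dueling outcomes alone, so that they form an initial segment independent of the algorithm's randomization.

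## A Proof of Theorem 1

For each pair $i<j$, draw in advance an infinite sequence of independent Bernoulli$(p_{ij})$ outcomes, and let the $n$-th duel of the pair reveal the $n$-th entry. The sequences are independent of each other and of the fresh randomness that the algorithm uses at each step. This does not change the law of the run.

Let $\hat\Delta_{ij}(n)$ be the mean of the first $n$ entries, minus $\frac12$. Hoeffding's inequality [5] states that $\Pr[\hat\Delta_{ij}(n)<\Delta_{ij}-\varepsilon]\le e^{-2n\varepsilon^2}$ for each fixed $n\ge1$ and $\varepsilon>0$. Hence, for $\gamma>0$ and $a\ge0$,
$$
\sum_{n\ge1}\Pr\Big[\hat\Delta_{ij}(n)<\Delta_{ij}-\gamma-\sqrt{a/n}\Big]\le\sum_{n\ge1}e^{-2n\gamma^2-2a}\le\frac{e^{-2a}}{2\gamma^2}.\tag{3}
$$

Call a step $t\ge1$ *bad* if $\hat\Delta_{1j}(n)<-\sqrt{(\alpha\ln t)/n}$ for some $j>1$ and some $n\ge1$. Define
$$
L:=\#\{t\ge1:t\text{ is bad}\},\qquad G_{ij}:=1+\#\big\{n\ge1:\hat\Delta_{ij}(n)<\Delta_{ij}/\sqrt2\big\}.
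$$
These variables depend only on the outcome sequences. Let $N_{ij}(t)$ be the number of duels between $x_i$ and $x_j$ at steps $s$ with $L<s\le t$.

**Lemma 1.** *For all $i<j$ and $t\ge1$:*

*(i) $\mathbb E[L]\le D_1/4$ and $\mathbb E[G_{ij}]\le7/\Delta_{ij}^2$;*

*(ii) if $t>L$, then $x_1\in\mathcal C_t$, and hence $\mathcal A_t\subseteq\mathcal C_t$;*

*(iii) $N_{ij}(t)\le G_{ij}+2\alpha\Delta_{ij}^{-2}\ln t$.*

*Proof.* (i) Apply (3) to the pairs $(1,j)$ with $\gamma=\Delta_j$ and $a=\alpha\ln t$. Since $\alpha>1$,
$$
\mathbb E[L]\le\sum_{t\ge1}t^{-2\alpha}\sum_{j>1}\frac1{2\Delta_j^2}\le\sum_{j>1}\frac1{\Delta_j^2}\le\frac{D_1}4 .
$$
With $\gamma=(1-1/\sqrt2)\Delta_{ij}$ and $a=0$, (3) gives $\mathbb E[G_{ij}]\le1+(3+2\sqrt2)/\Delta_{ij}^2\le7/\Delta_{ij}^2$.

(ii) Since $\ln t$ is increasing, every step before a bad step is bad. So the bad steps are exactly $1,\dots,L$. At any other step, $u_{1j}\ge\frac12$ for all $j$, whatever the sample sizes are.

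(iii) Suppose the pair duels at a step $s\in(L,t]$ after $n$ earlier duels. By (ii), $x_j\in\mathcal C_s$, so $u_{ji}\ge\frac12$ at that step. This means that $n=0$ or
$$\hat\Delta_{ij}(n)\le\sqrt{(\alpha\ln s)/n}\le\sqrt{(\alpha\ln t)/n}.$$
Thus either $n=0$, or $\hat\Delta_{ij}(n)<\Delta_{ij}/\sqrt2$, or $1\le n\le2\alpha\Delta_{ij}^{-2}\ln t$. The first two alternatives account for $G_{ij}$ values of $n$, and different duels of the pair have different values of $n$. $\square$

*Proof of Theorem 1.*

**Step 1: the first bound in (2).** Let $N(t)$ count the steps $s\le t$ for which $s\le L$ or $\mathcal C_s\ne\{x_1\}$. All other steps play $\{x_1\}$, so $R_T\le\Delta_{\max}N(T)$.

Give a pair $i<j$ the weight $c_{ij}=1$ if $i=1$, and $c_{ij}=1/\binom m2$ otherwise. Then $D=\sum_{i<j}4\alpha c_{ij}/\Delta_{ij}^2$. By Lemma 1(ii), a counted step $s>L$ falls in case (b) or (c). In case (b) it contains a duel of $x_1$, and in case (c) it contains $\binom m2$ duels. Either way, its duels have total weight at least $1$. By Lemma 1(iii), simultaneously for all $t\ge1$,
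$$
N(t)\le L+\sum_{i<j}c_{ij}N_{ij}(t)\le Z+\frac D2\ln t,\qquad\text{where } Z:=L+\sum_{i<j}c_{ij}G_{ij}.\tag{4}
$$
Lemma 1(i) gives $\mathbb E[Z]\le D/4+7D/4=2D$. Taking $t=T$ proves the first bound.

**Step 2: the hypothesis settles.** Let $\tau$ be the largest $t\le T$ with $N(t)=t$. We have $\tau\ge1$ because $\mathcal C_1=\mathcal X$. By (4) and the inequality $\ln(\tau/D)\le\tau/D-1$,
$$
\tau\le Z+\frac D2\ln\tau\le Z+\frac D2(\ln D-1)+\frac\tau2 .
$$
Therefore $\mathbb E[\tau]\le2\mathbb E[Z]+D(\ln D-1)\le D(3+\ln D)$.

If $\tau<T$, then step $\tau+1$ is not counted, so $\tau+1>L$ and $\mathcal C_{\tau+1}=\{x_1\}$. That step sets $\mathcal B=\{x_1\}$. By Lemma 1(ii), $\mathcal B$ never changes again.

**Step 3: the second bound in (2).** For $t\le T$, let $I_t$ be the indicator of the event that $t>\tau$ and $\mathcal C_t\ne\{x_1\}$. Then
$$R_T\le\Delta_{\max}\Big(\tau+\sum_{t\le T}I_t\Big).$$
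Let $\mathcal F_t$ be generated by the entire outcome sequences and the algorithm's randomness before step $t$. It determines $L$ and $\mathcal C_1,\dots,\mathcal C_t$. It therefore determines $I_t$, because $t>\tau$ is equivalent to $N(t)<t$. The coin of step $t$ is independent of $\mathcal F_t$.

Let $Y_t$ be the number of duels of $x_1$ at step $t$. If $I_t=1$, then $t>L$, $\mathcal B=\{x_1\}$, and the step falls in case (b) or (c). In case (b), $Y_t\ge1$. In case (c), $Y_t=m-1$ when the coin shows heads. Hence $I_t\le\kappa\,\mathbb E[I_tY_t\mid\mathcal F_t]$. Taking expectations, summing over $t$, and using Lemma 1(i) and (iii), we get
$$
\mathbb E\Big[\sum_{t\le T}I_t\Big]\le\kappa\,\mathbb E\Big[\sum_{t\le T}I_tY_t\Big]\le\kappa\sum_{j>1}\mathbb E[N_{1j}(T)]\le\kappa D_1\big(2+\tfrac12\ln T\big).
$$
Adding the bound on $\mathbb E[\tau]$ completes the proof of (2).

**Step 4: the bound (1).** We have $D\ge D_1\ge4\alpha/\Delta_2^2\ge16$.

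If $\ln T\ge4$, then (2) implies (1), because
$$2+\tfrac12\ln T\le\ln T,\qquad 3+\ln D\le2\ln2D,\qquad \kappa\le\tfrac{m+1}{m-1}.$$

If $\ln T<4$, then $R_T/\Delta_{\max}\le T\le1+16\ln T$. The last inequality holds at $T=1$ and at $T=e^4$, and hence between them by concavity of the logarithm. The first summand of (1) exceeds $1$, and both entries of the minimum in (1) are at least $16\ln T$. So (1) holds in this case too. $\square$
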